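# Sharp uniform spectral bounds for updated factorization preconditioners for diagonally modified linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioning of sequences $(A+\Delta_k)x_k=b_k$, with $A$ symmetric positive definite and $\Delta_k$ diagonal positive semidefinite, in the framework of Bellavia, De Simone, di Serafino and Morini, where a seed preconditioner $LDL^T$ is updated by changing its pivots and scaling its columns. Their analysis yields clustering of the spectrum when $\Delta_k$ is small, and of $q$ eigenvalues when $q$ entries of $\Delta_k$ are large. We show that the pivots can be chosen so as to keep these properties and to bound the whole spectrum for every $\Delta_k$. For an exact seed the condition number is at most $(1+2\sqrt\gamma)^2$, where $\gamma\ge1$ depends only on $A$, and this bound is sharp for every $\gamma$. For H-matrices it equals 9, in any dimension and ordering. For Stieltjes matrices and incomplete Cholesky seeds the bound is $9\kappa_0$, where $\kappa_0$ is the condition number achieved by the seed on $A$. In this case we also give a deterministic algorithm that reaches the bound up to a factor $1+\varepsilon$, at a cost bounded independently of $\Delta_k$.

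**Key words.** Sequences of linear systems, preconditioner updates, incomplete $LDL^T$ factorization, H-matrices, spectral equivalence.

**AMS subject classifications.** 65F08, 65F35, 65F50.

## 1. Introduction

We consider the solution, by preconditioned conjugate gradients, of the systems

$$(A+\Delta_k)x_k=b_k,\qquad k=0,1,\ldots, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and each $\Delta_k$ is diagonal positive semidefinite. An SPD seed preconditioner $LDL^T$ for $A$ is given. We wish to adapt it to each $\Delta_k$ without changing its sparsity pattern.

Such sequences occur in affine-scaling methods for bound-constrained quadratic programming and in trust-region and regularization methods. The entries of $\Delta_k$ may spread over many orders of magnitude, so it is desirable to have guarantees that do not depend on their size.

Updates of incomplete factorizations for scalar shifts are studied in [3, 11], and updates of approximate inverses in [6]. The closest work is that of Bellavia, De Simone, di Serafino and Morini [4], who define a class of updates called UFP and single out two cheap members, $P_k^1$ and $P_k^2$. For an exact seed, they prove that the preconditioned eigenvalues tend to 1 as $\Delta_k\to0$ [4, Theorem 2.2]. Under a further condition, $q$ eigenvalues tend to 1 when $q$ entries of $\Delta_k$ grow [4, Theorem 2.4]. These results do not estimate the other $n-q$ eigenvalues, nor do they cover modifications of intermediate size. Later work treats constraint preconditioners for KKT systems [5]. For diagonally dominant matrices, sparse factorizations with bounded condition number can be computed from scratch [9], but they come with their own ordering and pattern. We are not aware of a dimension-independent bound for updating a given seed under arbitrary $\Delta_k$.

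In this paper we determine the best such bound in the class UFP. For every SPD matrix and every seed, Theorem 2.4 gives a member of the class that has the clustering properties of [4] and whose whole spectrum is bounded uniformly in $\Delta_k$. The condition number is at most 9 for exactly factorized H-matrices, and at most nine times that of the seed for incomplete Cholesky factorizations of Stieltjes matrices (Corollary 2.5). For exact seeds the bound is optimal, even for scalar shifts of pentadiagonal matrices (Theorem 3.1). In contrast, $P_k^1$ and $P_k^2$ can have exponentially large condition numbers on Stieltjes matrices (Proposition 3.2). For general SPD matrices our theorem is an existence result; in the Stieltjes case we give an algorithm (Theorem 4.2).

Several ingredients are classical. Our pivots come from diagonal compensation with respect to a positive vector, as in modified incomplete factorizations [2]. The condition they satisfy is a diagonal Riccati inequality, and the convexity of such inequalities is familiar from positive systems [13]. We also use the fixed-point argument of Hartman and Stampacchia [7] and the variational formula for parallel sums [1]. Diagonal preconditioners have been optimized by semidefinite programming in [8]. The new points are the estimate (2.9), the choice of the compensation vector according to $\Delta_k$, and the matching lower bound.

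The paper is organized as follows. Section 2 proves the uniform bound, and section 3 shows its optimality. Section 4 is devoted to the algorithm, and section 5 contains concluding remarks.

### 1.1. Notations

We write $\|\cdot\|$ for the 2-norm, $\|x\|_M=(x^TMx)^{1/2}$, and $\preceq$ for the positive semidefinite order. Absolute values, positive parts $(\cdot)_+$ and inequalities $\le$ act entrywise, and $\mathbf 1$ is the vector of ones. For SPD $P$ and $H$, $\kappa(P^{-1}H)$ is the ratio of the extreme eigenvalues of $P^{-1}H$.

A Stieltjes matrix is an SPD matrix with nonpositive off-diagonal entries; its inverse is nonnegative. An SPD matrix $A$ is an H-matrix if its comparison matrix $\tilde A$, with entries $a_{ii}$ and $-|a_{ij}|$ for $i\ne j$, is SPD. Since each system is treated separately, we drop the index $k$ and set $H=A+\Delta$, with $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$.

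## 2. Uniform bounds in the updating framework

Let $B=LDL^T$ be the seed, with $L=I+N$, $N$ strictly lower triangular, and $D=\operatorname{diag}(d_i)\succ0$. Let $\alpha,\beta$ satisfy

$$\alpha A\preceq B\preceq\beta A,\qquad 0<\alpha\le1\le\beta,\qquad \kappa_0=\beta/\alpha. \tag{2.1}$$

We may take $\kappa_0=\kappa(B^{-1}A)$ if 1 lies between the extreme eigenvalues of $A^{-1}B$. This holds when $d_1=a_{11}$, and can always be arranged by scaling $D$. The seed is *exact* if $B=A$, in which case we take $\alpha=\beta=1$.

For $Y=\operatorname{diag}(y_i)\succeq0$, define

$$P(Y)=\hat L(D+Y)\hat L^T,\qquad \hat L=I+ND(D+Y)^{-1}. \tag{2.2}$$

**Definition 2.1** ([4]). *The preconditioners $P(Y)$, with $Y$ depending on $\Delta$, belong to the class UFP if $Y\succeq\Delta$ and $\|Y\|\le\sigma\|\Delta\|$, with $\sigma$ independent of $\Delta$. They have property (A.4) if, in addition, $\|Y-\Delta\|$ is bounded independently of $\Delta$.*

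Two diagonal matrices govern the analysis:

$$W(Y)=\operatorname{diag}(w_j),\quad w_j=\frac{d_jy_j}{d_j+y_j},\qquad T(Y)=\operatorname{diag}(t_j),\quad t_j=\frac{y_j^2}{d_j+y_j}.$$

We call $Y$ *admissible* if $Y-\Delta\succeq NW(Y)N^T$.

The seed enters our bound through one further number. For $v\ge0$ let

$$\Phi(v)=\big\|D^{1/2}(|N|^Tv-v)_+\big\|^2 .$$

For a matrix $Z\succeq0$ let $v(Z)=(\sqrt{z_{11}},\dots,\sqrt{z_{nn}})^T$, and set

$$\gamma_*=\max_{Z\succeq0,\ Z\neq0}\ \frac{\Phi(v(Z))}{\operatorname{tr}(AZ)}. \tag{2.3}$$

The maximum is attained, by homogeneity and compactness, and it does not involve $\Delta$.

### 2.1. Analysis of the preconditioners

We first reduce the problem to finding an admissible $Y$ for which $T(Y)$ is small relative to $H$.

**Lemma 2.2.** *Let $P=P(Y)$, $W=W(Y)$ and $T=T(Y)$. Then*

$$P=B+Y-NWN^T,\qquad \big|\,\|x\|_P-\|x\|_T\big|\le\|x\|_B\quad\text{for all }x. \tag{2.4}$$

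*If $Y$ is admissible, then $P\succeq B+\Delta\succeq\alpha H$. If $T\preceq\mu H$, then $P\preceq(\sqrt\beta+\sqrt\mu)^2H$.*

*Proof.* Since $(D+Y)\hat L^T=Y+DL^T$, we have

$$\|x\|_P=\|(D+Y)^{-1/2}(Yx+DL^Tx)\|.$$

The triangle inequality gives the second relation in (2.4). For real $\xi,\zeta$, expansion shows that

$$\frac{(y_j\xi+d_j\zeta)^2}{d_j+y_j}=y_j\xi^2+d_j\zeta^2-w_j(\zeta-\xi)^2. \tag{2.5}$$

Taking $\xi=x_j$, $\zeta=(L^Tx)_j$ and summing over $j$ gives the first relation. The remaining claims follow from (2.1) and (2.4). □

Next we construct admissible matrices. Fix $\eta>0$. Given $v\ge0$, $v\ne0$, put $u=v+\eta\|v\|\mathbf 1$ and $\bar u=|N|^Tu$. Define $Y_\eta(v)$ by the forward sweep

$$y_i=\delta_i+\frac1{u_i}\sum_{j<i}|l_{ij}|\,w_j\,\bar u_j,\qquad i=1,\dots,n. \tag{2.6}$$

This takes $O(\mathrm{nnz}(L))$ operations, and the result depends continuously on $v$.

**Lemma 2.3.** *The matrix $Y=Y_\eta(v)$ is admissible, and there is $\tau$, depending only on $L$, $D$ and $\eta$, such that*

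$$0\preceq Y-\Delta\preceq\tau\min\{1,\|\Delta\|\}\,I. \tag{2.7}$$

*Furthermore, with*

$$\varphi=\Phi(v)^{1/2}+\eta\|v\|\,\big\|D^{1/2}|N|^T\mathbf 1\big\|, \tag{2.8}$$

*we have*

$$\|v\|_{T(Y)}\le\varphi+\big(\varphi^2+v^T\Delta v\big)^{1/2}. \tag{2.9}$$

*Proof.* Let $r_i=y_i-\delta_i\ge0$. By the Cauchy–Schwarz inequality,

$$(N^Tx)_j^2\le\bar u_j\sum_{i>j}|l_{ij}|\,x_i^2/u_i .$$

Multiplying by $w_j$ and summing gives $x^TNWN^Tx\le\sum_ir_ix_i^2$, so $Y$ is admissible.

The ratio of any two entries of $u$ is at most $(1+\eta)/\eta$. Hence $r_i\le C\max_{j<i}w_j$, with $C$ depending only on $L$ and $\eta$, and $r_1=0$. From $w_j\le d_j$ we get $r_i\le C\|D\|$. From $w_j\le\|\Delta\|+r_j$ we get, by induction, $r_i\le((1+C)^{i-1}-1)\|\Delta\|$. This proves (2.7).

Now let $g=(\bar u-v)_+$. Then $\|D^{1/2}g\|\le\varphi$ and $0\le\bar u\le v+g$. Multiplying (2.6) by $u_i^2$ and summing yields

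$$\sum_ir_iv_i^2\le\sum_ir_iu_i^2=\sum_jw_j\bar u_j^2\le\sum_jw_j(v_j+g_j)^2 .$$

Therefore, by (2.5) with $\xi=v_j$ and $\zeta=-g_j$,

$$\|(D+Y)^{-1/2}(Yv-Dg)\|^2\le v^T\Delta v+\|D^{1/2}g\|^2\le v^T\Delta v+\varphi^2 .$$

Since $\|(D+Y)^{-1/2}Dg\|\le\varphi$, the triangle inequality gives (2.9). □

Estimate (2.9) controls $T(Y)$ only on the vector used to construct $Y$. The main theorem follows by arranging that this vector represents the worst direction for the matrix it produces.

**Theorem 2.4.** *Let $A$ be SPD, let the seed satisfy (2.1), and let $\gamma\ge1$ with $\gamma>\gamma_*$. There is $\tau$, independent of $\Delta$, such that for every diagonal $\Delta\succeq0$ some diagonal $Y$ satisfies (2.7) and*

$$\alpha(A+\Delta)\preceq P(Y)\preceq\big(\sqrt\beta+2\sqrt\gamma\big)^2(A+\Delta). \tag{2.10}$$

*In particular, these preconditioners belong to UFP and have property (A.4).*

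*If the seed is exact, let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $P(Y)^{-1}(A+\Delta)$, and let $\delta_{[i]}$ be the $i$th largest diagonal entry of $\Delta$. Then*

$$1\le\frac1{\lambda_i}\le\min\left\{(1+2\sqrt\gamma)^2,\ \ 1+\frac{\tau\min\{1,\|\Delta\|\}}{\lambda_{\min}(A)+\delta_{[i]}}\right\},\qquad i=1,\dots,n. \tag{2.11}$$

*Proof.* Choose $\eta>0$, independently of $\Delta$, such that

$$\sqrt{\gamma_*}+\eta\,\lambda_{\min}(A)^{-1/2}\big\|D^{1/2}|N|^T\mathbf 1\big\|\le\sqrt\gamma .$$

Consider the compact convex set $\mathcal Z=\{Z\succeq0:\operatorname{tr}(HZ)=1\}$ and the continuous map $F(Z)=T(Y_\eta(v(Z)))$.

For $Z\in\mathcal Z$ and $v=v(Z)$ we have $\|v\|^2=\operatorname{tr}Z\le\operatorname{tr}(AZ)/\lambda_{\min}(A)$. Thus (2.3) and (2.8) give $\varphi^2\le\gamma\operatorname{tr}(AZ)$. Since $v^T\Delta v=\operatorname{tr}(\Delta Z)$ and $\gamma\ge1$, it follows that $\varphi^2+v^T\Delta v\le\gamma$. As $F(Z)$ is diagonal, (2.9) yields

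$$\operatorname{tr}(F(Z)Z)=v^TF(Z)v\le4\gamma\qquad\text{for all }Z\in\mathcal Z. \tag{2.12}$$

Let $\Pi$ be the projection onto $\mathcal Z$ in the Frobenius norm. By Brouwer's theorem, the map $Z\mapsto\Pi(Z+F(Z))$ has a fixed point $Z_*\in\mathcal Z$. The variational characterization of the projection and (2.12) give

$$\operatorname{tr}(F(Z_*)Z)\le\operatorname{tr}(F(Z_*)Z_*)\le4\gamma\qquad\text{for all }Z\in\mathcal Z .$$

Taking $Z=xx^T/x^THx$, we see that $Y=Y_\eta(v(Z_*))$ satisfies $T(Y)\preceq4\gamma H$. Lemmas 2.2 and 2.3 now give (2.7) and (2.10).

Finally, let $B=A$ and $\rho=\tau\min\{1,\|\Delta\|\}$. By (2.4) and (2.7), $H\preceq P(Y)\preceq H+\rho I$, and hence

$$I\preceq H^{-1/2}P(Y)H^{-1/2}\preceq I+\rho H^{-1}.$$

The $i$th largest eigenvalue of $H$ is at least $\lambda_{\min}(A)+\delta_{[i]}$. Monotonicity of eigenvalues and (2.10) give (2.11). □

**Remark 2.1.** The second bound in (2.11) gives both clustering conclusions of [4], with rates. All eigenvalues are $1-O(\|\Delta\|)$, and $q$ of them are $1-O(1/\delta_{[q]})$. The first bound controls all eigenvalues for all $\Delta$. Unlike the first bound, $\tau$ may depend on $n$.

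### 2.2. H-matrices, incomplete factorizations and positive semidefinite matrices

We now estimate $\gamma_*$ for the standard classes of matrices admitting incomplete factorizations. The entries $e_{ij}=l_{ij}d_j$, $i>j$, of an exact factorization obey

$$e_{ij}=a_{ij}-\sum_{r<j}\frac{e_{ir}e_{jr}}{d_r},\qquad d_j=a_{jj}-\sum_{r<j}\frac{e_{jr}^2}{d_r}. \tag{2.13}$$

If $A$ is Stieltjes, induction gives $N\le0$. This remains true when entries are dropped or pivots are modified, as long as the pivots stay positive. Thus incomplete Cholesky factorizations of Stieltjes matrices [10] satisfy $N\le0$.

**Corollary 2.5.** *The preconditioners of Theorem 2.4 can be chosen so that, for every diagonal $\Delta\succeq0$:*

*(i) $\alpha H\preceq P(Y)\preceq9\beta H$, and hence $\kappa(P(Y)^{-1}H)\le9\kappa_0$, if $A$ is Stieltjes and $N\le0$;*

*(ii) $H\preceq P(Y)\preceq9H$, if $A$ is an SPD H-matrix and the seed is exact.*

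*Proof.* Let $Z\succeq0$, $Z\neq0$, and $v=v(Z)$, so that $|z_{ij}|\le v_iv_j$.

If $N\le0$, then $|N|^Tv-v=-L^Tv$. At the last index $j$ with $v_j>0$ we have $(L^Tv)_j=v_j>0$. Hence

$$\Phi(v)<v^TBv. \tag{2.14}$$

In case (i), $v^TBv\le\beta v^TAv\le\beta\operatorname{tr}(AZ)$. So $\gamma_*<\beta$, and we take $\gamma=\beta$.

In case (ii), mark with a tilde the quantities belonging to the exact factorization of $\tilde A$. Induction on $j$ in (2.13) gives $|e_{ij}|\le-\tilde e_{ij}$ and $d_j\ge\tilde d_j$. Therefore, by (2.14) applied to $\tilde A$,

$$\Phi(v)=\sum_j\frac1{d_j}\Big(\sum_{i>j}|e_{ij}|v_i-d_jv_j\Big)_+^2\le\tilde\Phi(v)<v^T\tilde Av\le\operatorname{tr}(AZ).$$

So $\gamma_*<1$, and we take $\gamma=1$. □

**Remark 2.2.** For semidefinite $A$, one may factorize $A+\omega I$ with $\omega>0$, as in [4], and apply Theorem 2.4 to that matrix. If $A$ is diagonally dominant and this factorization is exact, then $H+\omega I\preceq P(Y)\preceq9(H+\omega I)$, however small $\omega$ is.

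## 3. Optimality of the bound

We show that no choice of pivots improves the constant in Theorem 2.4 for exact seeds. In particular, 9 is optimal for Stieltjes matrices, and no absolute constant exists for general SPD matrices.

Let $J$ be the $n\times n$ lower shift matrix. Given $\gamma\ge1$ and $c'\in(0,1)$, define $c>1$ by $(c-1)^2/c=\gamma(1-c')^2/c'$. Set

$$D=I,\qquad L=(I-cJ)(I+c'J)=I-aJ-bJ^2,\qquad A=LL^T. \tag{3.1}$$

Here $a=c-c'>0$ and $b=cc'\ge1$, with $b=1$ if $\gamma=1$. The matrix $A$ is pentadiagonal, with

$$a_{21}=-a,\qquad a_{j+1,j}=a(b-1)\ \ (j\ge2),\qquad a_{j+2,j}=-b .$$

It is therefore Stieltjes when $\gamma=1$.

**Theorem 3.1.** *Let $\gamma\ge1$ and $1\le K<(1+2\sqrt\gamma)^2$. All the matrices (3.1) satisfy $\gamma_*<\gamma$. For suitable $c'$, $n$ and $\delta>0$,*

$$\kappa\big(P(Y)^{-1}(A+\delta I)\big)>K\qquad\text{for every diagonal }Y\succeq0 .$$

*Proof.* We first bound $\gamma_*$. Let $v=v(Z)$ and $G=I-cJ$, so that $A\succeq(1-c')^2GG^T$. Using $2cv_jv_{j+1}\le z_{jj}+c^2z_{j+1,j+1}$, we obtain

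$$v^TAv-\operatorname{tr}(AZ)\le2a(b-1)\sum_{j<n}(v_jv_{j+1}-z_{j+1,j})\le\frac{a(b-1)}c\operatorname{tr}(GG^TZ).$$

Since $c(1-c')^2+a(b-1)=c'(c-1)^2$, this gives $v^TAv\le\gamma\operatorname{tr}(AZ)$. Then $\gamma_*<\gamma$ by (2.14).

Now put

$$p=a+b-1=(c-1)(1+c'),\qquad q=1+a-b=(1+c)(1-c'),\qquad \delta=q^3 .$$

As $c'\to1$, we have $p,q\to0$ and $p/q\to\sqrt\gamma$. Let $H=A+\delta I$, and let $\mathbf 1_\pm$ be the vector with entries $(-1)^j$. Apart from the first two and last two entries,

$$H\mathbf 1=(p^2+\delta)\mathbf 1,\qquad H\mathbf 1_\pm=(q^2+\delta)\mathbf 1_\pm .$$

As $\|H^{-1}\|\le1/\delta$, for fixed $c'$ and $n\to\infty$ we get

$$\frac{\mathbf 1^TH\mathbf 1}n\to p^2+\delta,\qquad \frac{\mathbf 1_\pm^TH\mathbf 1_\pm}n\to q^2+\delta,\qquad \frac{\mathbf 1^TH^{-1}\mathbf 1}n\to\frac1{p^2+\delta}. \tag{3.2}$$

Suppose, for contradiction, that for all $c'$ and $n$ some $P=P(Y)$ has condition number at most $K$. Write $X=I+Y=\operatorname{diag}(\chi_j)$ and $E=aJ+bJ^2$, so that

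$$P=(X-E)X^{-1}(X-E)^T .$$

Let $\lambda^-\le\lambda^+\le K\lambda^-$ be the extreme eigenvalues of $H^{-1}P$. Comparison of the $(1,1)$ entries gives $\lambda^+\ge1/(1+\delta)$, so $\lambda^-$ is bounded away from zero.

The matrix $M=P-\lambda^-H$ is pentadiagonal, and $0\preceq M\preceq K\lambda^-H$. Since $EX^{-1}E^T$ is tridiagonal, $m_{j+2,j}=(\lambda^--1)b$. Hence

$$4(n-2)b(\lambda^--1)\le\mathbf 1^TM\mathbf 1+\mathbf 1_\pm^TM\mathbf 1_\pm\le K\lambda^-\big(\mathbf 1^TH\mathbf 1+\mathbf 1_\pm^TH\mathbf 1_\pm\big), \tag{3.3}$$

because the middle term equals $2\operatorname{tr}M+4\sum_jm_{j+2,j}$.

Fix $c'$ close to 1. By (3.2) and (3.3), $\lambda^-\le2$ for large $n$. Consequently $\lambda^+\le2K$ and $1\le\chi_j\le P_{jj}\le2KH_{jj}$. Pass to a subsequence along which $\lambda^-$, $\lambda^+$ and the geometric mean of the $\chi_j$ converge. Denote the limits by $\lambda^-$, $\lambda^+$ and $\chi$. Then

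$$1-1/\lambda^-\le K(p^2+q^2+2\delta)/4. \tag{3.4}$$

Testing $P$ on the alternating vector gives

$$\mathbf 1_\pm^TP\mathbf 1_\pm=\sum_j\Big(\chi_j+2(q-1)+\frac{(q-1)^2}{\chi_j}\Big)+O(1).$$

The arithmetic–geometric mean inequality and (3.2) then yield

$$(\chi-1+q)^2\le\lambda^+\chi\,(q^2+\delta). \tag{3.5}$$

Next let $f=(X-E)^{-1}\mathbf 1$. With $f_0=f_{-1}=0$,

$$\chi_jf_j=1+af_{j-1}+bf_{j-2},\qquad \mathbf 1^TP^{-1}\mathbf 1=\sum_j\chi_jf_j^2. \tag{3.6}$$

By (3.2), the sum in (3.6) is $O(n)$. Thus the $f_j$ are bounded below by a positive constant, they are $O(\sqrt n)$, and their geometric mean is bounded. Along a further subsequence this mean converges to some $\phi>0$. Omitting two of the $f_j$ or of the $\chi_j$ does not change the limiting geometric means.

The geometric mean is superadditive on positive vectors. Applying this to the recurrence in (3.6) for $j=3,\dots,n$ gives $\chi\phi\ge1+(1+p)\phi$. The second relation in (3.6), the arithmetic–geometric mean inequality and (3.2) give $\chi\phi^2\le1/(\lambda^-p^2)$. Together these imply

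$$\chi-1\ge p+p\sqrt{\lambda^-\chi}. \tag{3.7}$$

Combining (3.5) and (3.7), we find

$$\sqrt K\ge\sqrt{\lambda^+/\lambda^-}\ge\frac1{\sqrt{q^2+\delta}}\left(\frac{p+q}{\sqrt{\lambda^-\chi}}+p\right).$$

Let $c'\to1$. Then $\limsup\lambda^-\le1$ by (3.4), and $\chi\to1$ by (3.5). We obtain $\sqrt K\ge1+2\sqrt\gamma$, a contradiction. □

The same matrices show that a uniform bound cannot hold for all members of UFP with property (A.4). In our notation, the preconditioners of [4] are

$$P^1:\ \ y_i=\delta_i,\qquad\qquad P^2:\ \ y_i=\delta_i+\sum_{j<i}l_{ij}^2w_j .$$

**Proposition 3.2.** *Let $A$ be the Stieltjes matrix (3.1) with $b=1$ and $0<a\le1/8$. Let $\Delta=a^3I$ and $\varrho=(1+a)/(1+a/2)>1$. For $P=P^1$ and for $P=P^2$,*

$$\kappa(P^{-1}H)\ge\frac{a^3\varrho^{\,n-2}}{4n}.$$

*Proof.* In both cases $y_j\le a/2$ for all $j$. For $P^2$ this follows by induction, since $a^3+(1+a^2)a/(2+a)\le a/2$.

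By (3.6), $f_1,f_2\ge1/2$ and $f_j\ge\varrho\min\{f_{j-1},f_{j-2}\}$. Hence $f_n^2\ge\varrho^{n-2}/4$, and

$$\lambda_{\max}(P^{-1}H)\ge\frac{\mathbf 1^TP^{-1}\mathbf 1}{\mathbf 1^TH^{-1}\mathbf 1}\ge\frac{a^3f_n^2}{n}.$$

Finally, $P_{11}=H_{11}$ implies $\lambda_{\min}(P^{-1}H)\le1$. □

## 4. Computing the preconditioner

In this section $A$ is Stieltjes and $N\le0$. We replace the fixed point of Theorem 2.4 by an average of sweeps (2.6). This is possible because admissibility is preserved by harmonic means, where a harmonic mean is zero if one of its arguments is zero.

**Lemma 4.1.** *The entrywise harmonic mean $Y$ of admissible matrices $Y^{(0)},\dots,Y^{(m-1)}$ is admissible.*

*Proof.* For every $x$,

$$\|x\|_Y^2=\min\Big\{\frac1m\sum_s\|x_s\|_{Y^{(s)}}^2\ :\ \frac1m\sum_sx_s=x\Big\}.$$

Since $1/w_j=1/d_j+1/y_j$, the matrix $W(Y)$ is the harmonic mean of the $W(Y^{(s)})$, and the same formula applies to it. For the minimizing $x_s$ we therefore have

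$$\|x\|_Y^2\ge\frac1m\sum_s\Big(\|x_s\|_\Delta^2+\|N^Tx_s\|_{W(Y^{(s)})}^2\Big)\ge\|x\|_\Delta^2+\|N^Tx\|_{W(Y)}^2 .\qquad\square$$

After a symmetric diagonal scaling we may assume $a_{jj}=1$. We write $h_j=1+\delta_j$. Suppose that $\alpha$, $\beta$ and a bound $0<\lambda\le\lambda_{\min}(A)$ are known. For $0<\varepsilon\le1/10$, set

$$\eta=\frac\varepsilon2\sqrt{\frac\lambda n},\quad \mu=4\beta(1+\varepsilon)^2,\quad \Gamma=\frac{4\sqrt n}\lambda,\quad \Lambda=\log\frac{12n}{\lambda^{3/2}},\quad m=\lceil\Lambda/\varepsilon\rceil .$$

We need a vector $z$ with $\mathbf 1\le Az\le3\cdot\mathbf 1$. It is computed once, by $O(\sqrt{\kappa_0}\log(2n/\lambda))$ seed-preconditioned conjugate gradient steps on $Az=2\cdot\mathbf 1$. We also use the continuously differentiable function

$$\psi(\xi)=\begin{cases}4-4\xi,&\xi\le1/2,\\ 1/\xi,&1/2\le\xi\le3,\\ (6-\xi)/9,&\xi\ge3.\end{cases}$$

It satisfies $-4\le\psi'\le-1/9$, $\psi(6)=0$ and $\xi\psi(\xi)\le1$.

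**Algorithm.** Set $v^{(0)}_j=\min\{z_j,\Gamma h_j^{-1/2}\}$. For $s=0,\dots,m-1$, with $v=v^{(s)}$:

1. Compute $Y^{(s)}=Y_\eta(v)$ and $T^{(s)}=T(Y^{(s)})$.
2. Compute $\tilde x$ with $\|\tilde x-x\|_H\le1/(2m)$, where $x$ solves
$$\mu(Hx)_j=t_j^{(s)}v_j\,\psi(x_j/v_j),\qquad j=1,\dots,n. \tag{4.1}$$
3. Set $v^{(s+1)}=\tilde x+v^{(0)}/m$.

Return the harmonic mean $Y$ of the matrices $Y^{(s)}$.

For $v>0$, (4.1) is the stationarity condition of a strongly convex function, so it has a unique solution. As shown below, $P(Y^{(s)})$ is a good preconditioner for this equation even when it is a poor one for $H$.

**Theorem 4.2.** *Under the assumptions of this section, for every diagonal $\Delta\succeq0$ the output $Y$ satisfies (2.7), with $\tau$ independent of $\Delta$, and*

$$\alpha H\preceq P(Y)\preceq9(1+6\varepsilon)\beta H .$$

*In exact arithmetic, the algorithm can be carried out in*

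$$O\Big(\big(\mathrm{nnz}(A)+\mathrm{nnz}(L)\big)\,\frac{\sqrt{\kappa_0}}\varepsilon\,\log^2\frac{n\kappa_0}{\lambda\varepsilon}\Big)$$

*operations.*

*Proof.* Since $d_j\le\beta$ and $\mathbf 1^TB\mathbf 1\le\beta n$, we have

$$\big\|D^{1/2}|N|^T\mathbf 1\big\|\le\|D^{1/2}\mathbf 1\|+\|D^{1/2}L^T\mathbf 1\|\le2\sqrt{\beta n}.$$

With (2.14), this gives $\varphi\le(1+\varepsilon)\sqrt\beta\,\|v\|_A$ in (2.8). Hence, by (2.9),

$$v^TT(Y_\eta(v))\,v\le\mu\|v\|_H^2\qquad\text{for all }v>0. \tag{4.2}$$

*The starting vector.* We have $1\le z_j\le\Gamma-1$, and we claim that

$$(Hv^{(0)})_j\ge h_j^{1/2},\qquad v_j^{(0)}\ge h_j^{-1/2},\qquad 1\le\|v^{(0)}\|_H\le4n/\lambda. \tag{4.3}$$

If $v^{(0)}_j=z_j$, then $(Hv^{(0)})_j\ge(Hz)_j\ge h_j$. Otherwise,

$$(Hv^{(0)})_j\ge\Gamma h_j^{1/2}-\sum_{i\ne j}|a_{ij}|z_i\ge\Gamma h_j^{1/2}-z_j\ge h_j^{1/2}.$$

The second claim is immediate. The third follows from the first two and from $\|v^{(0)}\|_H^2\le\sum_jh_j(v_j^{(0)})^2\le n\Gamma^2$.

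*One iteration.* Assume inductively that $v=v^{(s)}>0$ and $Hv\ge0$. Since $\psi$ is strictly decreasing and vanishes at 6, the right-hand side of (4.1) can be written as $T'(6v-x)$, with $T'\succeq0$ diagonal. Then

$$(\mu H+T')x=6T'v\ge0,\qquad(\mu H+T')(6v-x)=6\mu Hv\ge0 .$$

The matrix $\mu H+T'$ is Stieltjes, so $0\le x\le6v$ and $Hx\ge0$. Multiplying (4.1) by $x_j$, summing, and using $\xi\psi(\xi)\le1$ and (4.2), we get $\|x\|_H\le\|v\|_H$.

The error in step 2 satisfies $|(H(\tilde x-x))_j|\le h_j^{1/2}/(2m)$. By (4.3),

$$Hv^{(s+1)}>Hx\ge0,\qquad\text{and hence}\qquad v^{(s+1)}>x\ge0. \tag{4.4}$$

This completes the induction. Also $\|v^{(s+1)}\|_H\le\|v^{(s)}\|_H+2\|v^{(0)}\|_H/m$, so

$$\|v^{(s)}\|_H\le12n/\lambda\qquad\text{for all }s\le m .$$

Put $\xi_j^{(s)}=v_j^{(s+1)}/v_j^{(s)}$. Since $H\succeq\lambda\operatorname{diag}(h_j)$, the last bound and (4.3) imply

$$\sum_{s<m}\log\xi_j^{(s)}=\log\big(v_j^{(m)}/v_j^{(0)}\big)\le\Lambda. \tag{4.5}$$

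*Averaging.* Let $\omega(\xi)=\psi(\xi)_+/\xi$ for $\xi>0$, and $\omega_j^{(s)}=\omega(\xi_j^{(s)})$. By (4.1), (4.4), the monotonicity of $\psi$ and $\psi(x_j/v_j)\ge0$,

$$\mu(Hv^{(s+1)})_j\ge t_j^{(s)}\omega_j^{(s)}v_j^{(s+1)} .$$

For any $u>0$ and any vector $f$, the classical ground-state identity reads

$$f^THf-\sum_j\frac{(Hu)_j}{u_j}f_j^2=\sum_{i<j}|a_{ij}|\,u_iu_j\Big(\frac{f_i}{u_i}-\frac{f_j}{u_j}\Big)^2\ge0 .$$

Applying it with $u=v^{(s+1)}$ gives

$$\operatorname{diag}\big(t_j^{(s)}\omega_j^{(s)}\big)\preceq\mu H. \tag{4.6}$$

We next check that

$$\omega(\xi)^{1/3}\ge1-\tfrac23\log\xi\qquad(\xi>0). \tag{4.7}$$

On $[1/2,3]$ this is the inequality $e^\theta\ge1+\theta$. Elsewhere, compare $\psi_+$ with the function $\xi(1-\frac23\log\xi)^3$. The maximum of this function is $8e^{-3/2}<2$, while $\psi\ge2$ on $(0,1/2]$. For $\xi\ge3$ it is decreasing and less than $0.06$, while $\psi\ge1/9$ on $[3,5]$. For $\xi\ge5$ it is negative. This proves (4.7).

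Write $\langle\cdot\rangle$ for the average over $s$, and $t_j$ for the entries of $T(Y)$. By (4.5) and (4.7), $\langle(\omega_j^{(s)})^{1/3}\rangle\ge1-2\varepsilon/3$.

Suppose $y_j>0$. The quantity $t_j^{-1/2}=\sqrt{y_j^{-1}(1+d_jy_j^{-1})}$ is a concave function of $y_j^{-1}$, so $\langle(t_j^{(s)})^{-1/2}\rangle\le t_j^{-1/2}$. Hölder's inequality then gives

$$1-2\varepsilon\le\big\langle(\omega_j^{(s)})^{1/3}\big\rangle^3\le\big\langle t_j^{(s)}\omega_j^{(s)}\big\rangle\big\langle(t_j^{(s)})^{-1/2}\big\rangle^2\le\big\langle t_j^{(s)}\omega_j^{(s)}\big\rangle\big/t_j .$$

If $y_j=0$, then $t_j=0$. In either case $(1-2\varepsilon)t_j\le\langle t_j^{(s)}\omega_j^{(s)}\rangle$, and averaging (4.6) yields

$$T(Y)\preceq\frac{\mu}{1-2\varepsilon}H .$$

Lemmas 2.2, 2.3 and 4.1 now give the spectral bounds, because $(1+\varepsilon)^2/(1-2\varepsilon)\le1+6\varepsilon$. Property (2.7) passes to $Y$, since a harmonic mean lies between the smallest and the largest of its arguments.

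*Cost.* Let $P=P(Y^{(s)})$ and $T=T^{(s)}$. The Hessian of the convex function associated with (4.1) lies between $\mu H+T/9$ and $\mu H+4T$. By Lemma 2.2,

$$P\preceq2\beta H+2T,\qquad T\preceq4P,\qquad\alpha H\preceq P .$$

The Hessian therefore lies between $P/18$ and $(5\kappa_0+16)P$.

If the Hessian bounds have ratio $Q$, Nesterov's accelerated gradient method multiplies the squared error by at most $2Q(1-Q^{-1/2})^\nu$ in $\nu$ steps [12, §2.2.1]. We apply it in the $P$-inner product, starting from zero, so that $Q=O(\kappa_0)$. From $0\le x\le6v$, $\|x\|_H\le\|v\|_H$ and (4.2), the initial error is $\|x\|_P=O(\sqrt\beta\,n/\lambda)$. An error of $\sqrt\alpha/(2m)$ in the $P$-norm is sufficient.

Thus step 2 takes $O(\sqrt{\kappa_0}\log(\kappa_0nm/\lambda))$ gradient steps. Each uses one product with $H$, one solve with $P$ and $O(n)$ further operations. Multiplying by $m$ gives the stated cost. □

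**Remark 4.1.** For an exactly factorized H-matrix, the algorithm can be run on $\tilde A$ with its exact factorization. The inequalities $|e_{ij}|\le|\tilde e_{ij}|$ and $d_j\ge\tilde d_j$ give

$$x^TNWN^Tx\le|x|^T\tilde N\tilde W\tilde N^T|x|,\qquad T\preceq\tilde T,$$

and also $|x|^T\tilde A|x|\le x^TAx$. Hence the output is admissible for the seed of $A$, and the bound on $T$ carries over. It follows that $H\preceq P(Y)\preceq9(1+6\varepsilon)H$.

## 5. Conclusions

Changing the pivots and scaling the columns of a given factorization suffices to control the whole preconditioned spectrum under every nonnegative diagonal modification. For exact seeds the optimal bound is $(1+2\sqrt\gamma)^2$, which equals 9 for H-matrices. For incomplete Cholesky seeds of Stieltjes matrices, the update loses at most a factor 9 relative to the seed.

The resulting preconditioner is as cheap to apply as the seed, but our algorithm for building it costs more than the single pass required by $P^1$ and $P^2$, and we have not tested it numerically. It remains open whether a constant bound can be obtained in $O(\mathrm{nnz}(L))$ operations, and whether $9\kappa_0$ is optimal for inexact seeds.
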